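# A Simple Proof for Half-spaces in Sequential Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction with abstention, an adversary mixes correctly labeled points of its choice into an i.i.d. stream from an unknown distribution. Edelman and Goel [EG25] showed that half-spaces in $\mathbb{R}^2$ can be learned in this model with error $\tilde O(T^{2/3})$. We give a short, self-contained proof of their entire tradeoff between mistakes and abstentions, against adaptive adversaries. The learner takes a majority vote among the vertices of the version space, and abstains only if the vertices are few and disagree. Counting vertices bounds the mistakes, and a union bound controls the abstentions. The same argument gives total error $O(\sqrt T\ln T)$, a rate previously reached, up to logarithms, by aggregating experts built from brackets or shattering potentials. We also include a short proof of the $\Omega(\sqrt T)$ lower bound of [EG25].

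## 1 Introduction

An online learner that must label every point can be forced to err constantly, even for thresholds on a line. The model of [GHMS24] avoids this by letting the learner abstain. Some points are i.i.d. and the rest are injected, and the learner is not told which. Every wrong label is charged, but an abstention is charged only on an i.i.d. point.

For an unknown distribution and horizon $T$, [EG25] proved two theorems. The first says that a class of VC dimension 1 can force error $\Omega(\sqrt T)$. The second says that half-spaces in $\mathbb{R}^2$ can be learned with $O(T^2/\alpha)$ mistakes and $O(\sqrt\alpha\ln T)$ expected charged abstentions, where $\alpha$ is a parameter.

The proof of the second theorem counts *attackable* points, those on which some set of injections could cause an abstention. It uses Radon's theorem twice, a case analysis, and a pigeonhole argument over quadruples. Later proofs give better rates or cover more classes, using more machinery. This suggests a question: *is there a learner for planar half-spaces whose two guarantees can be seen directly?*

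We give such a learner, and reprove both theorems.

1. For the lower bound, we analyze the adversary of [EG25] one round at a time, as in the sketch in [EG26]. One union bound then gives a slightly better constant than that of [EG25] (Theorem 1).
2. Our main contribution is a new proof of the half-space tradeoff (Theorem 2). It rests on one observation: an example adds at most six vertices to the version space. It needs no attackability, shattering, brackets, weights or epochs, and no general position assumption. The only facts taken for granted are elementary properties of polytopes in $\mathbb{R}^3$.

Theorem 2 uses a different learner from [EG25]. For completeness, Appendix C gives a short, independent analysis of their learner as well.

### Other Related Work

**Later Bounds for Half-spaces.** [EG26] derives the $\tilde O(T^{2/3})$ bound from a general leave-$k$-out potential and a notion of certificate dimension, again through attackability. Three other works handle adaptive adversaries in every fixed dimension.

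- [YB26] obtains $\tilde O(T^{3/4})$ by boosting weak learners. It uses Warren's theorem to bound a parameter called reduction dimension.
- [BEGNY26] obtains $\tilde O(\sqrt T)$ by combining that parameter with a weighted shattering potential, compressed experts and multiplicative weights. Its $O(\sqrt{dT})$ bound for all classes of VC dimension $d$ assumes an oblivious adversary.
- [Mon26] obtains $O(\sqrt{T\ln T})$ by running multiplicative weights in epochs over brackets, which are supplied by a separate structural theorem for half-spaces.

Our rate is therefore not new, and is weaker than that of [Mon26] by a factor $\sqrt{\ln T}$. That work is the closest in spirit, since a version space with few vertices acts much like a single bracket. Here no family of brackets has to be built or aggregated.

**Voting and Consistency.** Our other ingredients are classical. Majority vote over surviving hypotheses is the halving algorithm [Lit88]. Abstaining on disagreement is the rule of perfect selective classification [EW10]. Voting rules that trade mistakes against abstentions for finite classes appear in [SZB10]. Our union bound over triples is the sample compression argument of [LW86]. The fact that correctly labeled insertions do not spoil the guarantee for consistent hypotheses is noted in [LPS26].

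## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. A concept class $\mathcal F$ consists of maps from a domain $\mathcal X$ to $\{-1,1\}$. Throughout, $T\ge4$.

**The Learning Model.** The adversary fixes a target $f^*\in\mathcal F$ and a distribution $\mathcal D$ on $\mathcal X$, both hidden from the learner. Round $t\in[T]$ has three steps.

1. Knowing the past, the adversary picks a hidden bit $q_t$. If $q_t=0$, the round is *clean* and $x_t$ is a fresh draw from $\mathcal D$. Otherwise the adversary picks $x_t$.
2. The learner sees $x_t$ and answers $\hat y_t\in\{-1,1,\perp\}$, where $\perp$ means abstaining.
3. The label $y_t=f^*(x_t)$ is revealed.

The two errors are
$$Err_{mis}=|\{t:\hat y_t=-y_t\}|,\qquad Err_{abs}=|\{t:\hat y_t=\perp,\ q_t=0\}|.$$

**VC Dimension.** The VC dimension of $\mathcal F$ is the largest size of a set on which $\mathcal F$ realizes every labeling.

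## 3 Lower Bound

The class and the adversary are those of [EG25].

**Concept Class.** Let $B=\lfloor\sqrt T\rfloor$, and let $\mathcal X$ be the set of strings over $[B]$ of length at most $B$. For $\theta\in[B]^B$, the concept $f_\theta$ is positive exactly on the prefixes of $\theta$. Two incomparable strings are never both positive, and a prefix of a positive string is never negative. So the VC dimension is 1.

**Adversary.** Draw $\theta_i$ and $c_{ij}$ for $i,j\in[B]$, and an index $r$, all independently and uniformly from $[B]$. The target is $f_\theta$. The first $B^2$ rounds form $B$ blocks of length $B$, and round $j$ of block $i$ presents the string
$$\theta_1\cdots\theta_{i-1}\,c_{ij}.$$
Block $r$ is clean, with $\mathcal D$ uniform on the one-digit extensions of $\theta_1\cdots\theta_{r-1}$. The other blocks are injected, and any remaining rounds are arbitrary.

**Theorem 1.** *Against this adversary, every learner has*
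$$\mathbb E[Err_{mis}]+\mathbb E[Err_{abs}]\ \ge\ B/4\ =\ \Omega(\sqrt T).$$

The bound in [EG25] is $\frac12(1-e^{-1})^2B-O(1)$, whose leading constant is below $1/5$.

*Proof Sketch.* Suppose the current point is new and its block has shown no positive label so far. Then each of the three answers costs at least $1/B$ in expectation. This situation arises in a constant fraction of the $B^2$ rounds. Appendix A has the details.

## 4 Upper Bound for Half-spaces in $\mathbb{R}^2$

Let $\mathcal X=\mathbb R^2$, and let $\mathcal F$ consist of the concepts whose positive set is $\{x:u^\top x+b>0\}$ or $\{x:u^\top x+b\ge0\}$, for $u\in\mathbb R^2$ and $b\in\mathbb R$.

**Learner.** Write $\bar x=(x,1)\in\mathbb R^3$. A vector $w\in\mathbb R^3$ *votes* on $x$ for the sign of $w^\top\bar x$, and casts no vote if $w^\top\bar x=0$. It is *right* on $x$ if it votes for $f^*(x)$, and *wrong* if it votes for $-f^*(x)$.

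Fix a tetrahedron $\Delta\subset\mathbb R^3$ with the origin in its interior. The *version space* of a finite list $S$ of points is the polytope
$$P(S)=\{w\in\Delta:\ f^*(x)\,w^\top\bar x\ge0\ \text{ for all }x\in S\}.$$
At round $t$ the learner knows $P_t=P(x_1,\dots,x_{t-1})$.

> **Algorithm 1:** Vertex voting, with threshold $k>0$
>
> **for** $t=1,\dots,T$ **do**
> 1. Receive $x_t$, and let the set $V_t$ of vertices of $P_t$ vote on it.
> 2. **if** $|V_t|\le k$ and both labels receive a vote, **then** abstain.
> 3. **else** predict the label with more votes, breaking ties toward $+1$.

**Theorem 2.** *For half-spaces in $\mathbb R^2$, against every adaptive adversary, Algorithm 1 satisfies*
$$Err_{mis}\le\frac{12T}{k}\ \text{ always},\qquad \mathbb E[Err_{abs}]=O(k\ln^2T).$$
*In particular, for every $\alpha>0$, the choice $k=\alpha/T$ gives*
$$Err_{mis}=O(T^2/\alpha),\qquad \mathbb E[Err_{abs}]=O(\sqrt\alpha\ln T).$$

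The second display is the tradeoff of [EG25], which gives $\tilde O(T^{2/3})$ at $\alpha=T^{4/3}$. The first gives total error $O(\sqrt T\ln T)$ at $k=\sqrt T/\ln T$.

*Proof Sketch.* A round creates at most six vertices. A mistake happens only when there are more than $k$ vertices, and it halves their number before those six are added. So there are $O(T/k)$ mistakes.

After $n$ clean draws, no vertex is wrong on any of them, whatever has been injected. So each vertex is wrong on the next clean draw with probability $O(\ln T/n)$. An abstention requires one of at most $k$ vertices to be wrong, and we sum over $n$. Appendix B has the details.

## 5 Conclusion

In the plane, the number of vertices of the version space controls both kinds of error. When it is large, a mistake makes substantial progress. When it is small, disagreement on clean points is rare.

The argument does not extend directly to higher dimensions, where one example can create arbitrarily many vertices. It also does not settle the question of [EG25] whether error $O(\sqrt T)$, with no logarithm, is achievable for half-spaces against adaptive adversaries.

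## A Proof of Theorem 1

*Proof.* The index $r$ is independent of the points, labels and answers in the first $B^2$ rounds. The expected error in those rounds is therefore unchanged if we charge $1/B$ for every abstention and $1$ for every mistake.

Let $h=\lceil B/2\rceil$, and consider round $j\le h$ of block $i$. Let $E$ be the event that none of $c_{i1},\dots,c_{i,j-1}$ equals $\theta_i$ or $c_{ij}$. A union bound gives $\Pr(E)\ge1-2(j-1)/B$.

Condition on $E$, all the digits $c$, the prefix $\theta_1\cdots\theta_{i-1}$, and the learner's coins. The earlier labels in block $i$ are all negative, so the learner's view and answer are now fixed. The digit $\theta_i$ is still uniform on $[B]\setminus\{c_{i1},\dots,c_{i,j-1}\}$. This set contains $c_{ij}$ and has between $2$ and $B$ elements, since $j\le h\le B-1$. Each label thus has conditional probability at least $1/B$, so every answer has expected charge at least $1/B$.

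Summing over these rounds in all $B$ blocks, the expected error is at least
$$B\cdot\frac1B\sum_{j=1}^{h}\Big(1-\frac{2(j-1)}B\Big)=\frac{h(B-h+1)}B\ge\frac B4.\qquad\square$$

## B Proof of Theorem 2

*Proof.* For any finite set of points, some $w$ in the interior of $\Delta$ is right on all of them: shift the bias of $f^*$ slightly so that none lies on the boundary, then scale down. Apply this to $x_1,\dots,x_t$. It shows that $P_t$ has nonempty interior, so $|V_t|\ge4$. It also shows that *some vertex of $P_t$ is right on $x_t$*, because a linear function on $P_t$ is maximized at a vertex.

**Misclassification Error.** We claim that
$$|V_{t+1}|\ \le\ |\{v\in V_t: v\text{ is right on }x_t\}|+6.\tag{1}$$
The polytope $P_{t+1}$ is obtained by cutting $P_t$ with the plane $H=\{w:w^\top\bar x_t=0\}$. A vertex of $P_{t+1}$ off $H$ is a vertex of $P_t$ that is right on $x_t$. A vertex on $H$ is a vertex of the section $P_t\cap H$.

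The planes of all examples pass through the origin, so this section is the intersection of $\Delta$ with a convex cone in $H$. If the section is a point or a segment, it has at most two vertices. Otherwise the cone is a wedge, a half-plane or all of $H$. The section is then a polygon with at most two sides from the cone and four from $\Delta$. This proves (1).

If $|V_t|\le k$, the learner predicts only when all votes agree. It is then correct, because some vertex is right. So in a round with a mistake, $|V_t|>k$ and at most half of the vertices are right. By (1), in every round,
$$|V_{t+1}|-|V_t|\ \le\ 6-\frac k2\,\mathbf 1[\hat y_t=-y_t].$$
Summing over $t$ and using $|V_{T+1}|\ge4=|V_1|$ gives $Err_{mis}\le12T/k$.

**Abstention Error.** Let $\xi_1,\xi_2,\dots$ be i.i.d. from $\mathcal D$, with $\xi_n$ revealed in the $n$th clean round if there is one. Put $Q_n=P(\xi_1,\dots,\xi_n)$, which does not depend on the injections. Let $\mathrm{err}(w)$ be the probability that $w$ is wrong on a draw from $\mathcal D$.

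For $4\le n<T$, set $\delta_n=4\ln T/(n-3)$. We first show that
$$\Pr\big(\text{some vertex }v\text{ of }Q_n\text{ has }\mathrm{err}(v)>\delta_n\big)\le 1/T.\tag{2}$$
Each vertex is the unique common point of three of the $n+4$ planes defining $Q_n$. Fix three indices of planes, and condition on the at most three draws they involve. Suppose these planes meet in a single point $v$ with $\mathrm{err}(v)>\delta_n$. To lie in $Q_n$, this point must be wrong on none of the other draws, which has probability at most $e^{-\delta_n(n-3)}=T^{-4}$. There are $\binom{n+4}3\le n^3\le T^3$ triples, so (2) follows.

Suppose the event in (2) does not occur. By Carathéodory's theorem, each $w\in Q_n$ is a convex combination of at most four vertices of $Q_n$. It can be wrong only where one of them is, so $\mathrm{err}(w)\le4\delta_n$.

If $t$ is the $(n+1)$st clean round, then $V_t\subseteq Q_n$, and $V_t$ is fixed before the fresh draw $\xi_{n+1}$ is revealed. An abstention requires that $|V_t|\le k$ and that some member of $V_t$ is wrong on $\xi_{n+1}$. Hence the probability that this round occurs and the learner abstains in it is at most $4k\delta_n+1/T$. Charging the first four clean rounds in full,
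$$\mathbb E[Err_{abs}]\le4+\sum_{n=4}^{T-1}\Big(\frac{16k\ln T}{n-3}+\frac1T\Big)\le5+16k\ln T\,(1+\ln T).$$
For $k<4$ the learner never abstains, so the bound $O(k\ln^2T)$ holds for all $k>0$.

Finally, take $k=\alpha/T$. Then $Err_{mis}\le12T^2/\alpha$. Since $Err_{abs}\le T$, and the smaller of two numbers is at most their geometric mean,
$$\mathbb E[Err_{abs}]=O\Big(\min\Big\{T,\ \frac\alpha T\ln^2T\Big\}\Big)=O(\sqrt\alpha\ln T).\qquad\square$$

## C The Pair-Voting Learner of [EG25]

Nothing above depends on this appendix. It proves the tradeoff for the particular learner for which [EG25] state it. We keep their mistake count and their use of attackability. Sorting by angle replaces the Radon cases and the count of quadruples.

Their learner keeps the sets $S^+$ and $S^-$ of past points with each label. In an opening phase, it predicts $-1$ while $S^+$ is empty, and otherwise $+1$ while $S^-$ is empty. Afterwards, if the history forces the label of the current point $x$, it predicts that label.

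If the label is not forced, it holds a vote. Call a labeling of a pair from $S^\ell$ *feasible* if some concept realizes it while labeling all of $S^{-\ell}$ by $-\ell$. The pair casts one vote for $\ell$ for each feasible labeling that would be lost if $x$ joined $S^{-\ell}$. The learner predicts a label with the most votes if that label has more than $\alpha$, and abstains otherwise.

**Proposition 3.** *This learner satisfies*
$$Err_{mis}\le2+\frac{3T^2}{2\alpha},\qquad \mathbb E[Err_{abs}]\le(10+4\sqrt{2\alpha})(1+\ln T).$$

*Proof.* The opening phase has at most two mistakes and no abstentions.

**Misclassification Error.** Each later mistake permanently removes more than $\alpha$ feasible labelings. There are at most $T^2/2$ pairs, and each can lose at most three labelings.

**Abstention Error.** Condition on the opening phase, and consider the next $n$ terms of the clean sequence, which are still i.i.d. Call one of them *attackable* if the learner abstains on it after some correctly labeled history containing the opening phase and the other $n-1$ terms. Attackable terms are distinct points, since a repeated point has a forced label.

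It suffices to show that at most $5+2\sqrt{2\alpha}$ terms of each label are attackable. By exchangeability, the $n$th term is then attackable with probability at most $(10+4\sqrt{2\alpha})/n$, and we sum over $n\le T$.

By symmetry, consider the set $A$ of attackable positive points, and assume it is nonempty. Place the origin at a negative point of the opening phase. The normal $u$ of $f^*$ then satisfies $u^\top a>0$ for all $a\in A$.

For $b\in A$, the label of $b$ is not forced, so some concept is negative on $0$ and $b$ and positive on $A\setminus\{b\}$. The segment $[0,b]$ therefore misses $\mathrm{conv}(A\setminus\{b\})$. In particular, the points of $A$ lie on distinct rays in the half-plane $u^\top x>0$, and we order them by angle. If $b$ is between $a$ and $a'$ in this order, then
$$b=\lambda a+\mu a'\quad\text{with }\lambda,\mu>0\text{ and }\lambda+\mu<1.\tag{3}$$
Indeed, if $\lambda+\mu\ge1$, then $b/(\lambda+\mu)$ would lie on both $[0,b]$ and $[a,a']$.

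Let $a_0$ minimize $u^\top a$ over $A$. List the points on its more populous side as $a_1,\dots,a_m$, moving away from $a_0$, so that $|A|\le2m+1$. Take $0<i<j<m$.

- By (3) for $a_0,a_i,a_j$, we have $u^\top a_i<u^\top a_j$. The concept with positive set $\{x:u^\top x>u^\top a_i\}$ labels $(a_i,a_j)$ by $(-1,+1)$ and is negative wherever $f^*$ is. So this labeling is always feasible.
- By (3) for $a_i,a_j,a_m$, we have $a_j\in\mathrm{conv}\{0,a_i,a_m\}$. So this labeling is lost if $a_m$ joins $S^-$.

If $m\ge3$, then $a_m$ receives at least $\binom{m-1}2$ votes for $+1$ after every history under consideration. Since $a_m$ is attackable, $\binom{m-1}2\le\alpha$. In all cases $m\le2+\sqrt{2\alpha}$, and so $|A|\le5+2\sqrt{2\alpha}$. $\square$
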